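# How Many Gradients Leak the Input of Softmax Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient leakage attacks reconstruct private data from shared gradients. Li, Song, Wang and Yang studied such an attack on softmax regression, a model of one row of attention, through a local analysis of Newton's method. We ask how many gradients are needed to determine the $n\times d$ input at all.

For a one-hot target, the answer is exactly $n-1$ in every dimension. A polynomial-time algorithm recovers every bounded input, up to the symmetries of the model, from $n-1$ non-adaptive gradients. It needs no warm start and no rank or separation assumption. No adaptive attack succeeds with $n-2$ gradients. Under $T$ rounds of Laplace noise of scale $\sigma$, the algorithm attains the minimax error $(\sigma^2/T)^{1/(2n-2)}$ up to a factor polynomial in $n$ and $d$.

For an arbitrary target, $n$ steps of gradient descent with generic step sizes determine almost every input. The exceptions are real. Two different inputs can have the same gradient at every weight, and inputs with $n$ distinct rows and identically zero gradient exist exactly when $n$ is odd.

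## 1 Introduction

In federated learning, a client keeps its data and sends gradients to a server. Those gradients can expose the data [ZLH19]. To study this for attention, Li, Song, Wang and Yang [LSWY23] used the following model from [DLS23].

**Definition 1.1 (Softmax regression).** Let $A\in\mathbb R^{n\times d}$ be a private input with rows $a_1,\dots,a_n$, where $n\ge2$. Let $b\in\mathbb R^n$ be a target and $x\in\mathbb R^d$ a weight. Define
$$f(A,x):=\frac{\exp(Ax)}{\langle\exp(Ax),\mathbf 1_n\rangle},\qquad L(A,x):=\tfrac12\|f(A,x)-b\|_2^2,\qquad g(A,x):=\nabla_xL(A,x).$$

Their attack observes one gradient and runs Newton's method on a regularized matching loss, starting near a minimizer. This leaves open whether the minimizer is the client's input. One gradient has only $d$ entries, so several rounds should be needed, and it is not clear that any number of rounds is enough. Our results on this question have two parts.

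- **Attack.** For a one-hot target, $n-1$ gradients recover every bounded input in polynomial time, even if its rows repeat or $n\gg d$ (Theorem 5.3). For every target, $n-2$ gradients fail on almost every input (Theorem 5.4). In particular, one gradient is not enough once $n\ge3$. For general targets, $n$ gradients suffice for almost every input, even if the server only watches training (Theorem 5.5). For soft probability targets, $n$ chosen gradients suffice for every input with distinct rows (Theorem 5.6).
- **Defense.** We find the minimax reconstruction error under the Laplace perturbation considered in [LSWY23] (Theorem 6.1). We also exhibit inputs that no number of exact gradients can determine (Section 7).

## 2 Related Work

**Gradient Leakage.** The closest work is [LSWY23]. A companion paper [DSXY23] inverts attention outputs, also from a warm start. Wang, Lee and Lei [WLL23] recover linearly independent samples from one gradient of a wide fully connected network. SPEAR [DBMV24] and the peeling attack of [SA26] recover batches exactly from a single round. DAGER [PDB+24] and TIGER [KPDV26] use the span of an attention gradient, which is informative when there are fewer tokens than dimensions. Identifiability from loss surfaces and from KKT conditions is studied in [San18, SWQL26]. Our attack uses several rounds on the same input, and in exchange it has an optimal count and a guarantee for every input. We know of no earlier global recovery theorem for Definition 1.1.

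**Learning Attention with Queries.** The algorithms of [BSHK26, KK26] choose inputs and recover hidden attention weights. Here the weights are chosen and the input is hidden.

**Moment Methods.** The mixed moments below are those of Lindsay and Basak [LB93], used for softmax mixtures in [BBNW24]. Our decoder is a stabilized form of the rational univariate representation [Rou99], and Lemma 5.2 is a Lipschitz form of Taylor domination [BY16]. Lower bounds by moment matching are standard [WY20]. The dimension argument in Appendix F follows [Son02, AGA+23]. The new step is to extract $n-1$ moments exactly from $n-1$ gradients, each of which depends nonlinearly on all the moments.

**Reconstruction under Noise.** The bounds of [BCH22, CBM26] concern one unknown record when the others are known, and [ZCSP26] gives Cramér–Rao bounds for repeated private aggregates. In Theorem 6.1 all rows are unknown, and the rate is set by their near-collisions.

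## 3 Background

Section 3.1 gives the identity behind the attack. Section 3.2 describes the symmetries of the model.

### 3.1 The Loss in Terms of the Partition Function

Let $Z(x):=\sum_ie^{\langle a_i,x\rangle}$ and $B(x):=\sum_ib_ie^{\langle a_i,x\rangle}$. Expanding the square gives
$$2L(A,x)=\frac{Z(2x)}{Z(x)^2}-\frac{2B(x)}{Z(x)}+\|b\|_2^2.\tag{1}$$
If $b=e_n$ and $a_n=0$, then $B=1$, so the loss and $Z(x)$ together determine $Z(2x)$. In this case, differentiating Eq. (1) gives
$$g(A,x)=\frac{(\nabla Z)(2x)}{Z(x)^2}-\frac{Z(2x)-Z(x)}{Z(x)^3}\,\nabla Z(x).\tag{2}$$
The factor $Z(2x)-Z(x)$ vanishes at $x=0$. For small weights, the gradient is therefore close to a multiple of $(\nabla Z)(2x)$, which generates the moments of the rows.

### 3.2 Symmetries

Write $A\sim\widetilde A$ if $\widetilde a_i=a_{\pi(i)}+c$ for some vector $c$ and some permutation $\pi$ with $b_{\pi(i)}=b_i$ for all $i$. Equivalent inputs have the same loss, so recovery always means recovery up to $\sim$.

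## 4 Preliminary

### 4.1 Notations

Throughout, $k:=n-1$, $[k]:=\{1,\dots,k\}$, and $C$ is an absolute constant. For a power series $\phi=\sum_j\phi_jt^j$ with scalar or vector coefficients, let
$$\|\phi\|_\varrho:=\sum_j\|\phi_j\|_2\,\varrho^j.$$
We fix $\rho:=1/200$ and write $\|\phi\|:=\|\phi\|_\rho$. The truncation of $\phi$ to degrees at most $j$ is $[\phi]_{\le j}$.

For the target $e_n$ we use
$$\mathcal A:=\{A:a_n=0,\ \|a_i\|_2\le1\text{ for all }i\},\qquad \operatorname{dist}(A,\widetilde A):=\min_{\pi\in S_k}\max_{i\in[k]}\|a_i-\widetilde a_{\pi(i)}\|_2.$$
Any other known bound $R$ on the rows reduces to this one, because $g(RA,x/R)=R\,g(A,x)$.

### 4.2 Problem Definitions

**Definition 4.1 (Attack).** A $T$-round attack is a measurable, possibly randomized procedure that knows $n,d,b$. It chooses weights $x_1,\dots,x_T$, possibly adaptively, receives each $g(A,x_j)$, and outputs a matrix $\widehat A$. It *recovers* $A$ if $\widehat A\sim A$.

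**Definition 4.2 (Defense).** Under Laplace perturbation, each coordinate of each gradient receives independent noise with density $e^{-|z|/\sigma}/(2\sigma)$.

## 5 Recover Data from $n-1$ Gradients

Sections 5.1 and 5.2 give two estimates, which Section 5.3 combines into the main result. Section 5.4 treats general targets.

For now let $b=e_n$ and $A\in\mathcal A$. Fix a unit vector $u$ and define
$$s_i:=\langle a_i,u\rangle,\qquad M_j:=\sum_{i\in[k]}s_i^ja_i,\qquad m_A(t):=\frac1n(\nabla Z)(2tu)=\frac1n\sum_{j\ge0}M_j\frac{(2t)^j}{j!}.$$

### 5.1 Gradient is Close to the Moment Series

**Lemma 5.1 (Informal version of Lemma A.2).** We have $n\,g(A,tu)=\Psi(m_A)(t)$ for an explicit operator $\Psi$, and $\Psi-\mathrm{id}$ is $\frac1{10}$-Lipschitz.

### 5.2 High Moments are Controlled by Low Moments

**Lemma 5.2 (Informal version of Lemma B.2).** The part of $m_A$ of degree at least $k$ is a $\frac14$-Lipschitz function of the part of degree less than $k$.

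Both constants are independent of $n$, $d$ and the spacing of the rows. So when the unknowns are $M_0,\dots,M_{k-1}$, gradient matching can be solved by a global contraction.

### 5.3 Main Result

**Theorem 5.3 (Main result).** Let $b=e_n$ and $t_j:=j/(300k^2)$ for $j\in[k]$. Let $u$ be a uniformly random unit vector. There is an algorithm that takes $u$, a number $\epsilon\in(0,1)$, and vectors $\widehat g_1,\dots,\widehat g_k$ with $\|\widehat g_j-g(A,t_ju)\|_2\le\epsilon$, and has the following properties.

- **Part 1.** It runs $\lceil\log_2(1/\epsilon)\rceil$ iterations starting from zero. It uses $\operatorname{poly}(n,d,\log(1/\epsilon))$ arithmetic operations and square roots.
- **Part 2.** For every $A\in\mathcal A$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $u$, its output satisfies
$$\operatorname{dist}(\widehat A,A)\le Ck^6\sqrt d\;\delta^{-1}\epsilon^{1/(n-1)}.$$
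- **Part 3.** For every $A\in\mathcal A$, given the $n-1$ exact gradients, its output converges to $A$ as $\epsilon\to0$ with probability one.

The weights do not depend on $\epsilon$. Accuracy $\alpha$ requires $O(n\log(nd/(\alpha\delta)))$ bits of each gradient coordinate. The number of rounds is optimal.

**Theorem 5.4 (Lower bound).** For any target $b$, an attack with at most $n-2$ rounds recovers $A$ with probability zero for Lebesgue-almost every $A$.

The proofs are in Appendices C and D.

### 5.4 General Targets

The next two theorems concern uniqueness and make no claim about running time. In the first, the attacker only observes training.

**Theorem 5.5 (Gradient descent leaks its input).** Let $n\ge3$ and let $b$ be arbitrary. Let $x_{j+1}=x_j-\eta_j\,g(A,x_j)$. For almost every $(A,x_1,\eta_1,\dots,\eta_{n-1})$, every $\widetilde A\in\mathbb R^{n\times d}$ with $g(\widetilde A,x_j)=g(A,x_j)$ for all $j\in[n]$ satisfies $\widetilde A\sim A$.

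**Theorem 5.6 (Soft targets).** Suppose $\max_ib_i-\min_ib_i<1$, and let $A$ be any input with distinct rows. For almost every $(u,t_1,\dots,t_n)$, the matrix $A$ is, up to $\sim$, the only $\widetilde A$ such that $\widetilde Au$ has distinct entries and $g(\widetilde A,t_ju)=g(A,t_ju)$ for all $j\in[n]$.

Theorem 5.6 covers every probability vector that is not one-hot. The proofs are in Appendices E and F.

## 6 Reconstruction under Laplacian Perturbation

Averaging repeated queries makes Theorem 5.3 an attack on perturbed gradients. No attack with bounded weights has a better exponent.

**Theorem 6.1 (Minimax error).** Let $b=e_n$ and $T\ge\max\{k,\sigma^2\}$, and put $\nu:=(\sigma^2/T)^{1/(2n-2)}$. Under Laplace perturbation the following hold.

- **Part 1.** There is a non-adaptive $T$-round attack with $\|x_j\|_2\le1$ that, for every $A\in\mathcal A$, has error at most $Ck^6d\,\nu$ with probability at least $0.9$.
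- **Part 2.** Every $T$-round attack with $\|x_j\|_2\le1$ has, for some $A\in\mathcal A$, error at least $\nu/(200k^2)$ with probability at least $0.49$.

Part 2 is a worst-case bound, and it is not a privacy guarantee for each input. The proof is in Appendix G.

## 7 Examples

We show that neither hypothesis of Theorem 5.6 can be dropped. Let $w\ne0$ be a vector and $q:=e^{\langle w,x\rangle}$.

### 7.1 Two Inputs with the Same Gradients

**Proposition 7.1.** For $b=(\frac12,0,0,\frac12)$, the inputs with rows $(0,0,w,w)$ and $(0,w,2w,3w)$ have the same loss at every weight.

*Proof.* The partition functions are $2(1+q)$ and $(1+q)(1+q^2)$. By Eq. (1), the two values of $2L-\|b\|_2^2$ are
$$\frac{1+q^2}{2(1+q)^2}-\frac12\qquad\text{and}\qquad\frac{1+q^4}{(1+q)^2(1+q^2)}-\frac{1+q^3}{(1+q)(1+q^2)}.$$
Both equal $-q/(1+q)^2$. ∎

### 7.2 Inputs with Zero Gradient

**Proposition 7.2.** There exist a target $b$ and an input $A$ with $n$ distinct rows such that $g(A,\cdot)\equiv0$ if and only if $n$ is odd.

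*Proof.* For odd $n$, take the rows $0,w,\dots,(n-1)w$ and $b=(1,0,1,\dots,0,1)$. With $z(q):=1+q+\dots+q^{n-1}$, we have $z(q^2)=z(q)z(-q)$ and $2B=z(q)+z(-q)$. Eq. (1) gives $2L=\|b\|_2^2-1$ at every weight.

Conversely, suppose $L$ is constant. Restrict to a line $x=tu$ on which the rows have distinct projections. By Eq. (1), $Z(2tu)=Z(tu)V(t)$ for a real exponential sum $V$.

All coefficients of $Z$ equal one, so comparing coefficients in increasing order of exponent shows that $V$ has integer coefficients. Modulo $2$ we have $Z(2tu)\equiv Z(tu)^2$, and formal exponential sums over $\mathbb F_2$ form an integral domain. Hence $V\equiv Z$ coefficientwise, and $V(0)\equiv n\pmod 2$. Since $V(0)=n/n=1$, $n$ is odd. ∎

Adding a constant to $b$ does not change $g$. For $n=3$ the target may thus be $(0,-1,0)$, which satisfies the assumption $\|b\|_1\le1$ of [LSWY23].

## 8 Conclusion

With a one-hot target, softmax regression leaks its input after exactly $n-1$ rounds, and Laplace noise slows worst-case recovery to the rate $T^{-1/(2n-2)}$. These results concern real-valued inputs to a single softmax regression. For general targets we have not closed the gap between $n-1$ and $n$ rounds or given an efficient algorithm. Constant step sizes in Theorem 5.5, and a classification of pairs like the one in Proposition 7.1, also remain open.

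# Appendix

**Roadmap.** Appendices A and B prove the two Lipschitz estimates. Appendix C gives the algorithm, and Appendix D proves the lower bound on rounds. Appendices E and F treat general targets. Appendix G proves the bounds under noise.

## A Gradient as a Perturbation of the Identity

We use three elementary properties of $\|\cdot\|_\varrho$. It is submultiplicative when one factor is scalar. It does not increase under truncation or under $t\mapsto t/2$. Finally, $\|\int_0^t\phi\|_\varrho\le\varrho\|\phi\|_\varrho$.

**Definition A.1.** For an $\mathbb R^d$-valued series $m$ with $\|m\|\le2$, let $v(t):=2\int_0^t\langle m,u\rangle$ and $w(t):=v(t/2)$. Define
$$\Psi(m)(t):=\alpha(t)\,m(t)-\beta(t)\,m(t/2),\qquad \alpha:=(1+w)^{-2},\quad\beta:=(v-w)(1+w)^{-3}.$$

**Lemma A.2 (Formal version of Lemma 5.1).** Let $b=e_n$, $A\in\mathcal A$ and $\|m\|,\|\widetilde m\|\le2$. Then:

- **Part 1.** $\|m_A\|\le e^{2\rho}$, and $n\,g(A,tu)=\Psi(m_A)(t)$ for $|t|\le\rho$.
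- **Part 2.** $\|(\Psi(m)-m)-(\Psi(\widetilde m)-\widetilde m)\|\le\frac1{10}\|m-\widetilde m\|$.

**Proof of Part 1.** The bound follows from $\|M_j\|_2\le k$. For $m=m_A$ we have $Z(2tu)=n(1+v)$, $Z(tu)=n(1+w)$ and $\nabla Z(tu)=n\,m(t/2)$. Substitute these into Eq. (2).

**Proof of Part 2.** Let $D:=\|m-\widetilde m\|$ and $\kappa:=(1-2\rho)^{-1}$. The linear maps $m\mapsto w$ and $m\mapsto v-w$ have norms at most $\rho$ and $2\rho$. On the ball $\|w\|\le2\rho$, the series $(1+w)^{-p}$ has norm at most $\kappa^p$ and is $p\kappa^{p+1}$-Lipschitz in $w$. Hence
$$\|\alpha-1\|,\ \|\beta\|\le4\rho\kappa^3,\qquad\|\alpha-\widetilde\alpha\|\le2\rho\kappa^3D,\qquad\|\beta-\widetilde\beta\|\le(2\rho\kappa^3+12\rho^2\kappa^4)D.$$
By the triangle inequality, the quantity in Part 2 is at most
$$(\|\alpha-1\|+\|\beta\|)D+2\|\alpha-\widetilde\alpha\|+2\|\beta-\widetilde\beta\|\le(16\rho\kappa^3+24\rho^2\kappa^4)D\le D/10.\qquad∎$$

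## B Lipschitz Property for High Moments

**Definition B.1.** Let $\mathcal B$ be the set of polynomials $P(t)=\frac1n\sum_{j<k}M_j(2t)^j/j!$, where now the $M_j\in\mathbb R^d$ are arbitrary vectors with $\|M_j\|_2\le k$. For $P\in\mathcal B$, define
$$\mu(y):=\sum_{j<k}M_jy^j,\qquad\Pi:=\Big[\exp\Big(-\int_0^y\langle\mu,u\rangle\Big)\Big]_{\le k},\qquad Q:=[\Pi\mu]_{\le k-1}.$$
Since $Q/\Pi=\mu+O(y^k)$, we can extend the sequence $M_j$ by $Q/\Pi=\sum_{j\ge0}M_jy^j$. Set
$$E(P)(t):=\frac1n\sum_{j\ge0}M_j\frac{(2t)^j}{j!}.$$

**Lemma B.2 (Formal version of Lemma 5.2).** Let $P,\widetilde P\in\mathcal B$, $\rho_0:=1/(9k)$ and $D:=\|\mu-\widetilde\mu\|_{\rho_0}$. Then:

- **Part 1.** For $A\in\mathcal A$, the polynomial $P^*:=[m_A]_{\le k-1}$ lies in $\mathcal B$. It has $\Pi=\prod_i(1-s_iy)$, $Q/\Pi=\sum_ia_i/(1-s_iy)$ and $E(P^*)=m_A$.
- **Part 2.** Each of $\Pi-\widetilde\Pi$, $Q-\widetilde Q$ and $Q/\Pi-\widetilde Q/\widetilde\Pi$ has $\rho_0$-norm at most $2D$.
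- **Part 3.** $D\le n\,12^{k-1}\|P-\widetilde P\|$.
- **Part 4.** For $J\ge k$, the terms of degree at least $J$ in $E(P)-E(\widetilde P)$ have total norm at most $\frac14\,10^{k-J}\|P-\widetilde P\|$. In particular, $\|E(P)\|\le\frac54\|P\|\le\frac54e^{2\rho}\le2$.

**Proof of Part 1.** The true moments satisfy $\sum_{j\ge0}M_jy^j=\sum_ia_i/(1-s_iy)$. Taking the inner product with $u$ and integrating gives $-\sum_i\log(1-s_iy)$. Replacing the full series by $\mu$ changes this integral by $O(y^{k+1})$, so $\Pi=\prod_i(1-s_iy)$. The product of $\Pi$ and the full series is a polynomial of degree less than $k$, so it equals $Q$.

**Proof of Part 2.** All norms in this part have radius $\rho_0$. We have $\rho_0\|\mu\|\le\rho_0k/(1-\rho_0)\le\frac18$. Thus $\|\Pi-1\|\le e^{1/8}-1$, and both $\|\Pi\|$ and $\|\Pi^{-1}\|$ are at most $\frac65$. Moreover,
$$\|\Pi-\widetilde\Pi\|\le\tfrac65\rho_0D,\qquad\|Q-\widetilde Q\|\le\tfrac65\cdot\tfrac98D,\qquad\rho_0\|\widetilde Q\|\le\tfrac65\cdot\tfrac18.$$
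Therefore
$$\Big\|\frac Q\Pi-\frac{\widetilde Q}{\widetilde\Pi}\Big\|\le\frac65\|Q-\widetilde Q\|+\Big(\frac65\Big)^2\|\widetilde Q\|\,\|\Pi-\widetilde\Pi\|\le\Big[\Big(\frac65\Big)^2\frac98+\Big(\frac65\Big)^4\frac18\Big]D\le2D,$$
where the first step is the triangle inequality and the second step uses the preceding bounds.

**Proof of Part 3.** The vector $M_j$ has weight $\rho_0^j$ in $\|Q/\Pi\|_{\rho_0}$ and weight $\lambda_j\rho_0^j$ in $\|E(P)\|$, where
$$\lambda_j:=\frac{(0.09k)^j}{n\,j!}.$$
For $l<k$ we have $l!\le k^l$, so $\lambda_l\ge12^{1-k}/n$.

**Proof of Part 4.** The terms of degree less than $k$ contribute exactly $D$ to the last norm in Part 2. Hence $\sum_{j\ge k}\|M_j-\widetilde M_j\|_2\rho_0^j\le D$.

For $j\ge J$ we have $\lambda_j\le10^{k-J}\lambda_k$. For $l<k$, the inequality $k!/l!\ge(k!)^{(k-l)/k}\ge(k/e)^{k-l}$ gives
$$\lambda_k/\lambda_l\le(0.09e)^{k-l}\le\tfrac14.$$
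The terms in question thus have norm at most $10^{k-J}\lambda_kD\le\frac14\,10^{k-J}\|P-\widetilde P\|$. For the last claim, take $\widetilde P=0$. ∎

## C Main Result of Attack

### C.1 Interpolation

Let $\mathcal I\phi$ be the polynomial of degree less than $k$ that agrees with $\phi$ at the nodes $t_j=j/(300k^2)$, $j\in[k]$.

**Lemma C.1.** We have $\|\mathcal I\phi\|\le\|\phi\|$ and $\|\mathcal I\phi\|\le2(9k)^{k-1}\max_j\|\phi(t_j)\|_2$.

*Proof.* Since $\sum_jt_j\le1/300$, we have $\prod_j(1+t_j/\rho)\le e^{2/3}<2$. Write $\prod_j(t-t_j)=t^k-\omega(t)$. Then $\deg\omega<k$ and $\|\omega\|\le\rho^k$.

For $l\ge k$, replacing $t^l$ by $t^{l-k}\omega(t)$ preserves the values at the nodes, lowers the degree, and does not increase the norm. By induction $\|\mathcal I t^l\|\le\rho^l$, which gives the first claim.

For the second claim, the norms of the Lagrange basis polynomials sum to at most
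$$\sum_{j=1}^k\frac{2(300k^2\rho)^{k-1}}{(j-1)!\,(k-j)!}=\frac{2(3k^2)^{k-1}}{(k-1)!}\le2(9k)^{k-1},$$
where the last step uses $k^{k-1}/(k-1)!\le e^{k-1}$. ∎

### C.2 Update Rule

Let $N:=\lceil\log_2(1/\epsilon)\rceil$. Let $Y$ be the polynomial of degree less than $k$ with $Y(t_j)=n\widehat g_j$. Define
$$H(P):=\mathcal I\,\Psi(E(P)),\qquad H_N(P):=\mathcal I\,\Psi([E(P)]_{\le k+N-1}).$$
Let $\operatorname{clip}$ project each coefficient vector $M_j$ onto the Euclidean ball of radius $k$. It maps into $\mathcal B$, fixes $\mathcal B$, and is $1$-Lipschitz. The iteration is
$$P_0:=0,\qquad P_{\ell+1}:=\operatorname{clip}\big(P_\ell-H_N(P_\ell)+Y\big).$$
Each step takes polynomially many operations: truncated series arithmetic, evaluation of $\Psi$ at $k$ nodes, and interpolation.

**Lemma C.2.** $\|P_N-P^*\|\le6n(9k)^{k-1}\epsilon$.

*Proof.* We have
$$H(P)-P=\mathcal I\big(\Psi(E(P))-E(P)\big)+\mathcal I\big(E(P)-P\big).$$
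By Lemmas A.2, B.2 and C.1, this map is Lipschitz on $\mathcal B$ with constant $\frac1{10}\cdot\frac54+\frac14<\frac12$. The same lemmas give
$$\|H_N(P)-H(P)\|\le10^{-N}\le\epsilon,\qquad\|Y-H(P^*)\|\le2n(9k)^{k-1}\epsilon.$$
Hence $\|P_{\ell+1}-P^*\|\le\frac12\|P_\ell-P^*\|+\epsilon+2n(9k)^{k-1}\epsilon$. Iterate this, using $\|P^*\|\le2$ and $n\ge2$. ∎

### C.3 From Moments to Rows

From the polynomials $\Pi,Q$ of $P^*$, form $p(\zeta):=\zeta^k\Pi(1/\zeta)$ and $q(\zeta):=\zeta^{k-1}Q(1/\zeta)$. By Part 1 of Lemma B.2,
$$p(\zeta)=\prod_{i\in[k]}(\zeta-s_i),\qquad\frac{q(\zeta)}{p(\zeta)}=\sum_{i\in[k]}\frac{a_i}{\zeta-s_i}.$$
Form $\widehat p,\widehat q$ from $P_N$ in the same way. The polynomial $\widehat p$ is monic of degree $k$.

For the pair $P_N,P^*$, Lemma C.2 and Part 3 of Lemma B.2 give $D\le6n^2(108k)^{k-1}\epsilon\le(216k)^k\epsilon$. By Part 2, the coefficient errors of each of $\widehat p$ and $\widehat q$ sum to at most $2D(9k)^k$. So on $|\zeta|\le2$,
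$$|\widehat p-p|,\ \ |\widehat p'-p'|,\ \ \|\widehat q-q\|_2\ \le\ k2^k\cdot2D(9k)^k\ \le\ \xi:=(10^4k^2)^k\epsilon.\tag{3}$$

At a simple root, $a_l=q(s_l)/p'(s_l)$. This formula is unstable when roots collide, so we evaluate it slightly off the real axis.

Put $\tau:=16k\,\xi^{1/k}$. If $\tau>\frac12$, output zero. Otherwise let $\widehat s_1,\dots,\widehat s_k$ be the complex roots of $\widehat p$, and compute points $\zeta_l$ with $|\zeta_l-\widehat s_l-\mathrm i\tau|\le\tau/4$. Approximating all roots of a degree-$k$ polynomial with bounded roots to this accuracy takes $\operatorname{poly}(k,\log(1/\tau))$ operations [Pan02]. Output
$$\widehat a_l:=\operatorname{Re}\frac{\widehat q(\zeta_l)}{\widehat p'(\zeta_l)}\quad(l\in[k]),\qquad\widehat a_n:=0.$$

**Lemma C.3.** Suppose $\gamma\in(0,1]$ and $|s_i-s_l|\ge\gamma\|a_i-a_l\|_2$ for all $i,l\in[k]$. Then $\operatorname{dist}(\widehat A,A)\le30k\tau/\gamma$.

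*Proof.* The claim is trivial if $\tau>\frac12$, so assume otherwise.

We first match the roots, following Ostrowski's classical argument. Consider the union of the discs of radius $\tau/(8k)=2\xi^{1/k}$ around the $s_i$. On its boundary $|p|\ge2^k\xi>\xi$. By Eq. (3) and Rouché's theorem, each component contains equally many roots of $p$ and $\widehat p$. After relabeling, $|\widehat s_l-s_l|\le\tau/4$ for all $l$.

Fix $l$ and evaluate everything at $\zeta_l$. We have $\operatorname{Im}\zeta_l\ge\tau/2$, $|\zeta_l-s_l|\le3\tau/2$ and $|\zeta_l|\le2$. Thus $|p|\ge(\tau/2)^k\ge8\xi$, and $|\widehat p|\ge|p|/2$.

Every term of $\widehat p'/\widehat p=\sum_i(\zeta_l-\widehat s_i)^{-1}$ has negative imaginary part. For $i=l$, that part has absolute value at least $(3\tau/4)/(5\tau/4)^2\ge1/(3\tau)$. Hence
$$|\widehat p'|\ge|p|/(6\tau).$$

Next, $|s_i-s_l|\le|\zeta_l-s_i|+3\tau/2\le4|\zeta_l-s_i|$. Therefore
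$$\|\widehat q-a_l\widehat p'\|_2\le|p|\sum_i\frac{\|a_i-a_l\|_2}{|\zeta_l-s_i|}+2\xi\le\frac{5k}\gamma|p|,$$
where the first step uses Eq. (3) and the second step uses the hypothesis on $\gamma$. Dividing the two bounds finishes the proof. ∎

**Proof of Theorem 5.3.** Part 1 follows from the construction.

For a fixed unit vector $e$, we have $\Pr[|\langle u,e\rangle|<\gamma]\le\gamma\sqrt d$. By a union bound, the hypothesis of Lemma C.3 holds with $\gamma=\delta/(k^2\sqrt d)$ with probability at least $1-\delta$. Since $\tau=16\cdot10^4k^3\epsilon^{1/k}$, Part 2 follows.

With probability one, the hypothesis holds for some $\gamma>0$ that does not depend on $\epsilon$. This gives Part 3. ∎

## D Lower Bound on the Number of Gradients

**Proof of Theorem 5.4.** Normalize $a_n=0$, so that the inputs form $\mathbb R^{kd}$. By Fubini's theorem we may fix the attack's randomness. We prove the following by induction on $T$: on any connected analytic submanifold $\mathcal M$ of dimension greater than $Td$, a $T$-round attack recovers only a null set.

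For $T=0$ the output is fixed, so the attack recovers only finitely many normalized inputs.

For $T\ge1$, let $x_1$ be the first query. The analytic map $g(\cdot,x_1)$ has constant rank, at most $d$, outside a closed null subset of $\mathcal M$. By the constant rank theorem, the complement is covered by countably many analytic charts in which the map is a coordinate projection. Its fibers in these charts have dimension greater than $(T-1)d$. On each fiber the first answer is constant, so the attack continues as a fixed $(T-1)$-round attack. The induction hypothesis and Fubini's theorem complete the step.

Finally, take $\mathcal M=\mathbb R^{kd}$ and $T\le k-1$. ∎

## E Leakage along Gradient Descent

Let $r(z)$ be the gradient of $\frac12\|\operatorname{softmax}(z)-b\|_2^2$ with respect to $z\in\mathbb R^n$. Then
$$g(A,x)=A^\top r(Ax),\qquad r_i=f_i\,\big(f_i-b_i-\langle f,f-b\rangle\big),\qquad\langle r,\mathbf 1_n\rangle=0.\tag{4}$$

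### E.1 Gradients along One Line

For a finitely generated subgroup $\Gamma\subset\mathbb R$, the finite sums $\sum_{s\in\Gamma}c_se^{st}$ form a Laurent polynomial ring $\mathbb C[\Gamma]$. It is a unique factorization domain whose units are the monomials. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors.

**Fact E.1.** A sum of $n\ge3$ nonzero terms whose exponents are affinely independent over $\mathbb Q$ is irreducible in $\mathbb C[\Gamma]$.

*Proof.* It suffices to prove this after enlarging $\Gamma$. In a suitable finer lattice, the sum is a monomial times $c_0+c_1X_1^N+\dots+c_kX_k^N$ for some $N$. The part without $X_1$ is nonconstant and squarefree, so Eisenstein's criterion applies. ∎

**Lemma E.2.** Let $n\ge3$, $a_n=0$ and $x(t):=x_*+tu$. Suppose $\langle a_1,u\rangle,\dots,\langle a_k,u\rangle$ are linearly independent over $\mathbb Q$. Then:

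- **Part 1.** If $\langle w,r(Ax(t))\rangle\equiv0$, then $w\in\mathbb R\mathbf 1_n$.
- **Part 2.** If $g(\widetilde A,x(t))\equiv g(A,x(t))$, then $\widetilde A\sim A$.

*Proof.* Let $\Gamma$ be generated by all exponents that occur. Put $y_i:=e^{\langle a_i,x(t)\rangle}$, $z:=\sum_iy_i$, $z_2:=\sum_iy_i^2$ and $B:=\sum_ib_iy_i$. Call the difference between the largest and smallest exponent of a sum its *spread*. Spreads add under multiplication. By Fact E.1, $z$ and $z_2$ are prime. Their spreads differ, so $z\nmid z_2$.

**Proof of Part 1.** By Eq. (4),
$$z^3\langle w,r\rangle=z\sum_iw_iy_i^2-z^2\sum_iw_ib_iy_i-(z_2-Bz)\sum_iw_iy_i.$$
If this vanishes, then $z$ divides $\sum_iw_iy_i$. Comparing the extreme exponents shows that the quotient is constant. So $w\in\mathbb R\mathbf 1_n$.

**Proof of Part 2.** The two losses differ by a constant along the line. By Eq. (1), for some constant $c$,
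$$(z_2-2Bz)\,\widetilde z^{\,2}=(\widetilde z_2-2\widetilde B\widetilde z+c\,\widetilde z^{\,2})\,z^2.$$
Hence $z\mid\widetilde z$, and the Newton polytope of $\widetilde z$ has dimension at least $n-1$. But $\widetilde z$ has at most $n$ terms. It therefore has exactly $n$ terms with affinely independent exponents, and is irreducible by Fact E.1. So $\widetilde z$ is a monomial times $z$.

Permute the rows of $\widetilde A$ to match the terms of $z$, and let $\widetilde b$ be the correspondingly permuted target. The two softmax vectors now agree along the line, so $\langle b-\widetilde b,f\rangle$ is constant there. The $y_i$ are linearly independent, so $b-\widetilde b\in\mathbb R\mathbf 1_n$. The two targets have the same sum, so $b=\widetilde b$.

It follows that $(A-\widetilde A)^\top r(Ax(t))\equiv0$. By Part 1, every column of $A-\widetilde A$ is constant. ∎

### E.2 Proof of Theorem 5.5

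Normalize $a_n=\widetilde a_n=0$. Write $g_j:=g(A,x_j)$ and $\theta:=(x_1,\eta_1,\dots,\eta_{k-1})$, allowing all real step sizes. The map $G_\theta(A):=(g_1,\dots,g_k)$ from $\mathbb R^{kd}$ to itself is analytic in $(A,\theta)$.

**Step 1: a nondegenerate point.** Suppose a variation $\mathrm dA$ lies in the kernel of the derivative of $G_\theta$. Then $\mathrm dg_j=0$ for $j\in[k]$, and the update rule gives $\mathrm dx_j=0$. Hence $\partial_Ag(A,x_j)\,\mathrm dA=0$ for $j\in[k]$.

Take $A=se_1^\top$ with $s_n=0$ and $s_1,\dots,s_k$ linearly independent over $\mathbb Q$, and take $x=te_1$. Vary one column of $A$ by a vector $w$ with $w_n=0$. To first order, only the corresponding coordinate of $g$ changes. Since the Jacobian of $r$ is symmetric, the change is
$$\frac{\mathrm d}{\mathrm dt}\big(t\,\langle w,r(ts)\rangle\big)\quad\text{for the first column},\qquad\langle w,r(ts)\rangle\quad\text{for any other column}.$$
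By Part 1 of Lemma E.2, neither function vanishes identically unless $w=0$.

So for generic $t_1,\dots,t_k$, both $k\times k$ evaluation matrices are invertible, and each $g(A,t_je_1)$ is a nonzero multiple of $e_1$. Suitable step sizes then give $x_j=t_je_1$ for all $j\in[k]$. At this point the derivative of $G_\theta$ is invertible, and $Ag_k$ is a nonzero multiple of $s$.

**Step 2: countably many candidates.** By Step 1 and analyticity, two properties hold for almost every $(A,\theta)$. The derivative of $G_\theta$ is invertible at $A$, and $\langle a_1,g_k\rangle,\dots,\langle a_k,g_k\rangle$ are linearly independent over $\mathbb Q$.

By the first property, for almost every $\theta$, preimages of null sets under $G_\theta$ are null. By Sard's theorem, $G_\theta(A)$ is then a regular value for almost every $A$, and its fiber is countable. Any $\widetilde A$ that matches the first $k$ gradients follows the same trajectory, so it lies in this fiber.

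**Step 3: the last gradient.** The fiber does not depend on $\eta_k$. Let $\widetilde A\not\sim A$ lie in it. By Part 2 of Lemma E.2, the analytic function
$$\eta\mapsto g(\widetilde A,x_k-\eta g_k)-g(A,x_k-\eta g_k)$$
is nonzero, so it has countably many zeros. Thus only countably many values of $\eta_k$ are bad.

The set of all bad parameters is a projection of a locally closed set, so it is $\sigma$-compact and hence measurable. By Fubini's theorem it is null. ∎

## F Soft Targets

**Proof of Theorem 5.6.** For $s\in\mathbb R^n$, let $\ell_s(t):=\frac12\|\operatorname{softmax}(ts)-b\|_2^2$. Fix $u$ such that $s:=Au$ has distinct entries, which holds for almost every $u$. Then $\ell_s'(t)=\langle g(A,tu),u\rangle$.

**Step 1: the projections.** Suppose $\widetilde s$ has distinct entries and $\ell'_{\widetilde s}\equiv\ell'_s$. We show that $\widetilde s\sim s$.

Sort $s$, carrying the target along, and translate so that $0=s_1<\dots<s_n$. Put $c_i:=1-b_1+b_i>0$ and $y_i:=e^{ts_i}$. Treat $\widetilde s$ in the same way. Up to an additive constant, $2\ell_s$ equals
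$$\Lambda_c(y):=\frac{1+\sum_{i\ge2}y_i^2}{(1+\sum_{i\ge2}y_i)^2}-2\,\frac{1+\sum_{i\ge2}c_iy_i}{1+\sum_{i\ge2}y_i}.$$
We have $\Lambda_c(0)=-1$ and $\partial_i\Lambda_c(0)=-2c_i$. Letting $t\to-\infty$ shows that $\Lambda_c(y)=\Lambda_{\widetilde c}(\widetilde y)$ for all $t$.

Suppose $l$ is the first index with $(s_l,c_l)\ne(\widetilde s_l,\widetilde c_l)$. Subtracting the common function $\Lambda_c(y_2,\dots,y_{l-1},0,\dots,0)$ gives
$$(c_l+o(1))\,e^{ts_l}=(\widetilde c_l+o(1))\,e^{t\widetilde s_l}\qquad(t\to-\infty).$$
This is impossible because $c_l,\widetilde c_l>0$. So the sorted vectors agree, and the sorted targets differ by a constant. That constant is zero because the targets have the same sum.

**Step 2: $n$ nodes suffice.** Let $h(\widetilde s,t):=\ell'_{\widetilde s}(t)-\ell'_s(t)$. Let $\Theta$ be the open set of $\widetilde s\in\mathbb R^k\times\{0\}$ with $h(\widetilde s,\cdot)\not\equiv0$.

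Suppose $\widetilde s\in\Theta$ and $h(\widetilde s,t_j)=0$ for all $j\in[n]$. Each $t_j$ is then a simple zero of $\partial_t^{o_j}h(\widetilde s,\cdot)$ for some $o_j\ge0$. By the implicit function theorem, all such tuples $(t_1,\dots,t_n)$ lie in countably many smooth images of open subsets of $\mathbb R^k$. Since $k<n$, they form a null set. For all other nodes, Step 1 lets us assume $\widetilde Au=Au$.

**Step 3: the rows.** In sorted order, Eq. (4) gives $r_i(ts)=(-c_i+o(1))e^{ts_i}$ for $i\ge2$ as $t\to-\infty$. These $k$ analytic functions are linearly independent. So for almost all nodes, the vectors $r(t_js)$ span $\mathbf 1_n^\perp$. Since $(A-\widetilde A)^\top r(t_js)=0$ for all $j$, every column of $A-\widetilde A$ is constant. ∎

## G Minimax Error under Laplacian Perturbation

We now prove Theorem 6.1.

**Proof of Part 1.** Query each weight of Theorem 5.3 exactly $\lfloor T/k\rfloor\ge T/(2k)$ times and average the answers. Each average has mean squared error at most $4dk\sigma^2/T$. By Markov's inequality, all $k$ errors are at most $\epsilon:=9k\sigma\sqrt{d/T}$ with probability at least $0.95$.

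If $\epsilon\ge1$, output zero. Otherwise apply Theorem 5.3 with $\delta=0.05$. In both cases the claim follows from $\epsilon^{1/k}\le9\sqrt d\,\nu$.

**Proof of Part 2.** Define $A^\pm\in\mathcal A$ by
$$a_i^+:=\cos\frac{2\pi i}k\;e_1,\qquad a_i^-:=\cos\frac{2\pi i+\pi}k\;e_1\qquad(i\in[k]).$$
Then $\operatorname{dist}(A^+,A^-)\ge1-\cos(\pi/k)\ge2/k^2$.

For $j<k$, the function $\cos^j$ is a trigonometric polynomial of degree less than $k$. So the two multisets of cosines have equal $j$-th power sums. With $u=e_1$, the series $m_{A^+}-m_{A^-}$ is therefore divisible by $t^{k-1}$. The same holds for $\Psi(m_{A^+})-\Psi(m_{A^-})$, which has norm at most $4$ by Lemma A.2.

Let $\alpha:=\rho\nu\le\rho$ and $\|x\|_2\le1$. We have $g(\alpha A^\pm,x)=\alpha\,g(A^\pm,te_1)$ with $t=\alpha\langle x,e_1\rangle$. Hence
$$\|g(\alpha A^+,x)-g(\alpha A^-,x)\|_2\le\frac{4\alpha}n\Big(\frac\alpha\rho\Big)^{k-1}\le\frac{\nu^k}{100}=\frac\sigma{100\sqrt T}.$$

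Shifting a Laplace variable by $z$ gives KL divergence $e^{-|z|/\sigma}-1+|z|/\sigma\le z^2/(2\sigma^2)$. By the chain rule, the two transcripts have KL divergence at most $1/20000$, even for an adaptive attack. By Pinsker's inequality, their total variation distance is at most $0.005$.

The two events $\{\operatorname{dist}(\widehat A,\alpha A^\pm)<\alpha/k^2\}$ are disjoint. So one of them has probability at most $0.51$ under its own input. Since $\alpha/k^2=\nu/(200k^2)$, the claim follows. ∎

## References

- [AGA+23] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.
- [BBNW24] X. Bing, F. Bunea, J. Niles-Weed, M. Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903.
- [BCH22] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P 2022.
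- [BSHK26] S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. arXiv:2601.16873.
- [BY16] D. Batenkov, Y. Yomdin. Taylor domination, Turán lemma, and Poincaré–Perron sequences. Contemporary Mathematics, 2016.
- [CBM26] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.
- [DBMV24] D. Dimitrov, M. Baader, M. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS 2024.
- [DLS23] Y. Deng, Z. Li, Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411.
- [DSXY23] Y. Deng, Z. Song, S. Xie, C. Yang. Unmasking transformers: A theoretical approach to data recovery via attention weights. arXiv:2310.12462.
- [KK26] S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294.
- [KPDV26] W. Kalikman, I. Petrov, D. Dimitrov, M. Vechev. TIGER: Inverting transformer gradients via embedding-subspace distance optimization. arXiv:2606.18312.
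- [LB93] B. Lindsay, P. Basak. Multivariate normal mixtures: A fast consistent method of moments. JASA, 1993.
- [LSWY23] C. Li, Z. Song, W. Wang, C. Yang. A theoretical insight into attack and defense of gradient leakage in transformer. arXiv:2311.13624.
- [Pan02] V. Pan. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. J. Symbolic Computation, 2002.
- [PDB+24] I. Petrov, D. Dimitrov, M. Baader, M. Müller, M. Vechev. DAGER: Exact gradient inversion for large language models. NeurIPS 2024.
- [Rou99] F. Rouillier. Solving zero-dimensional systems through the rational univariate representation. AAECC, 1999.
- [SA26] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.
- [San18] A. Sannai. Reconstruction of training samples from loss functions. arXiv:1805.07337.
- [Son02] E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. J. Nonlinear Science, 2002.
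- [SWQL26] Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723.
- [WLL23] Z. Wang, J. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS 2023.
- [WY20] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 2020.
- [ZCSP26] C. Zhang, A. Campbell, A. Scaglione, S. Peisert. Reconstruction limits for repeated differentially private aggregates: A Cramér–Rao perspective on query geometry. arXiv:2606.19275.
- [ZLH19] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS 2019.
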